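\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\title[On Slemrod's feedback law]{On Slemrod's feedback law\\ with an unbounded control operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 93D15; Secondary 93C25, 47D06, 28A78}
\keywords{Gramian feedback, boundary control, receding horizon, Hausdorff dimension}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\Ld}{\Lambda_{T,\delta}}
\newcommand{\Ad}{A_{T,\delta}}
\newcommand{\Rd}{R_{T,\delta}}
\newcommand{\Sd}{S_{T,\delta}}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\Do}{\mathcal{D}}
\newcommand{\Cont}{\mathcal{L}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}[section]
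\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{deff}{Definition}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}
\newtheorem*{rks}{Remarks}
\newtheorem*{ex}{Example}

\begin{document}

\begin{abstract}
Komornik's feedback differs from Slemrod's by a ramp that brings the weight of the Gramian down to zero after the horizon $T$. We ask whether this ramp is needed for exactly controllable time-reversible systems with an admissible, unbounded control operator. For finitely many inputs, we prove that it can be removed at every $T$ larger than the observability time, outside a set of Hausdorff dimension zero. At these horizons Slemrod's closed-loop operator generates a group with the prescribed decay rate, and this group is the limit of Komornik's closed loops as the ramp shrinks. With an arbitrary control space, the exceptional set has dimension at most $p-1$ if the resolvent is in the Schatten class of order $p\in[1,2)$, and it is empty if the degree of unboundedness is less than $1/2$. Exceptional horizons do occur. For a conservative system with one complex input, we exhibit horizons at which no semigroup is generated and the closed loops with a shrinking linear ramp have no limit.
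\end{abstract}

\maketitle

\section{Introduction}

Consider an exactly controllable system
\begin{equation}\label{openloop}
\begin{cases}
x'(t)=Ax(t)+Bu(t),\quad t\ge 0,\\
x(0)=x_0,
\end{cases}
\end{equation}
in which $A$ generates a group. For $\om\ge0$ and a sufficiently large horizon $T$, the Gramian
\begin{equation}\label{gramian}
\La_T:=\int_0^T e^{-2\om t}e^{-tA}BB^*e^{-tA^*}\ud t
\end{equation}
is invertible, and one may try to close the loop by
\begin{equation}\label{slemrod}
u(t)=-B^*\La_T^{-1}x(t).
\end{equation}
This law goes back to D.~L.~Lukes \cite{Lukes} and D.~L.~Kleinman \cite{Kleinman} in finite dimension. M.~Slemrod \cite{Slemrod} introduced the exponential weight and obtained the decay rate $\om$ when $B$ is bounded.

To treat boundary controls, V.~Komornik \cite{K97} changed the weight. Instead of jumping to zero at time $T$, it descends to zero along a ramp. The modified Gramian solves an algebraic Riccati equation with a \emph{bounded} observation term, and A.~Vest \cite{AV1,AV2} deduced that the closed-loop operator is similar to a bounded perturbation of $-A^*$. The feedback of J.~M.~Urquiza \cite{Urquiza} avoids the jump by taking $T=\infty$, and the general framework of H.-M.~Nguyen \cite{Nguyen} also assumes a bounded observation term. For \eqref{gramian}, the corresponding term contains $e^{-TA}BB^*e^{-TA^*}$, which is as singular as $BB^*$. So these results do not apply to \eqref{slemrod}.

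In the finite-dimensional example of \cite[section 4]{AV2}, the ramp is dropped for convenience. \emph{May one also drop it when the control operator is unbounded?} We are not aware of an earlier study of this question. The answer turns out to depend on $T$.

In section \ref{WP}, we interpret \eqref{slemrod} as the initial value of the optimal control that steers $x(t)$ to rest in time $T$. Under a nonresonance condition between the two ends of $[0,T]$, we prove that the closed-loop operator generates a group with decay rate $\om$. This group is the limit of the closed loops with a shrinking ramp. It is also the limit of the trajectories obtained by recomputing the optimal control more and more often.

In section \ref{Size}, we show that resonant horizons are rare among those larger than the observability time. They form a set of Hausdorff dimension zero if there are finitely many inputs, with no further assumption on the system. More generally, the dimension is at most $p-1$ if $A$ has its resolvent in the Schatten class of order $p\in[1,2)$. There are none if the degree of unboundedness of $B$ is less than $1/2$. We also treat the wave equation in a ball, controlled on the whole boundary.

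In section \ref{Failure}, we show that some horizons must be excluded. For every $\om>0$, the extension of Slemrod's theorem fails for an explicit conservative system with one complex input, at arbitrarily large values of $T$.

\begin{rks}${}$
\begin{itemize}
\item
Reading \eqref{slemrod} as a receding horizon law, and deriving stability from the monotonicity of the cost with respect to $T$, are classical ideas in finite dimension \cite{KP}. Here this monotonicity is also used to count resonances.
\item
Our interpretation of $B^*$ is a mean square version of the Lebesgue extension of G.~Weiss \cite{Weiss}. The feedback theorem of \cite{Weiss} requires a regular open loop and an admissible feedback. We assume neither.
\item
Other Gramian feedbacks, based on a weak observability inequality, are built in \cite{MWY}. For recent rapid feedbacks of a different kind, see \cite{GHMXZ}.
\end{itemize}
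\end{rks}

\section{Hypotheses and notations}\label{Hyp}

The spaces $H$ and $U$ are complex Hilbert spaces, identified with their duals. We work under the hypotheses of \cite{K97,AV2}:
\begin{itemize}
\item[\bf(H1)] $A$ generates a strongly continuous group on $H$. We set $G(t):=e^{-tA^*}$.
\item[\bf(H2)] $B\in\Cont(U,\Do(A^*)')$. For $\xi\in\Do(A^*)$, we set $y_\xi(t):=B^*G(t)\xi$.
\item[\bf(H3)] For each bounded interval $I$, the map $\Psi_I:\xi\mapsto y_\xi|_I$ extends to a bounded operator from $H$ to $L^2(I;U)$.
\item[\bf(H4)] For some $T_0>0$, the operator $\Psi_{[0,T_0]}$ is bounded from below.
\end{itemize}
Thus $y_\xi\in L^2_{\rm loc}(\R;U)$ is defined for all $\xi\in H$, and $\Psi_I^*v=\int_Ie^{-tA}Bv(t)\ud t$. If $\xi\in\Do(A^*)$, then $y_\xi\in H^1_{\rm loc}(\R;U)$ and $y_\xi'=-y_{A^*\xi}$. We write $\wA\in\Cont(H,\Do(A^*)')$ for the extension of $A$.

Throughout, $\om\ge 0$ is fixed and $T>T_0$. The Gramian \eqref{gramian} is the bounded coercive operator given by
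\[
(\La_T\xi,\zeta)=\int_0^Te^{-2\om t}(y_\xi(t),y_\zeta(t))\ud t.
\]
The quantity $E_T(x):=(\La_T^{-1}x,x)$ is the square of an equivalent Hilbert norm on $H$.

A \emph{profile} is a nonincreasing Lipschitz function $\rho$ on $[0,1]$ with $\rho(0)=1$ and $\rho(1)=0$. Given a profile and a length $\delta>0$, we put $\rho_\delta(t):=\rho((t-T)/\delta)$ and
\begin{align*}
(\Ld\xi,\zeta)&:=(\La_T\xi,\zeta)+\int_T^{T+\delta}e^{-2\om t}\rho_\delta(t)(y_\xi(t),y_\zeta(t))\ud t,\\
(\Rd\xi,\zeta)&:=-\int_T^{T+\delta}e^{-2\om t}\rho_\delta'(t)(y_\xi(t),y_\zeta(t))\ud t.
\end{align*}
Komornik's weight corresponds to $\rho(\sigma)=(1-\sigma)e^\sigma$ and $\delta=1/(2\om)$. The closed-loop operator with a ramp is
\[
\Ad:=\wA-BB^*\Ld^{-1},\qquad \Do(\Ad):=\Ld\Do(A^*).
\]

The argument of \cite[Theorem 3.1 and Proposition 4.1]{AV2} applies to every profile. Namely, an integration by parts gives, for $\eta\in\Do(A^*)$,
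\begin{gather}
\Ad\Ld\eta=-\Ld(A^*+2\om)\eta-\Rd\eta,\label{similar}\\
2\re\big((\Ad+\om)\Ld\eta,\eta\big)=-\|B^*\eta\|^2-(\Rd\eta,\eta).\label{dissramp}
\end{gather}
By \eqref{similar}, $\Ad$ is similar to a bounded perturbation of $-A^*$, so it generates a group $\Sd(t)$. By \eqref{dissramp}, $e^{\om t}\Sd(t)$ is a contraction for $t\ge0$ in the norm $\|x\|_\delta:=(\Ld^{-1}x,x)^{1/2}$. These norms are equivalent to the norm of $H$, uniformly for $\delta\le1$.

We shall also use the operators $M_r\in\Cont(H)$ and $L_r\in\Cont(H,L^2(0,r;U))$ defined for $0<r\le1$ by
\[
M_r:=\frac1r\int_0^rG(t)\ud t,\qquad (L_r\xi)(t):=\int_0^ty_\xi(\sigma)\ud\sigma=tB^*M_t\xi .
\]
They satisfy
\begin{equation}\label{ML}
\|M_r\|\le C,\qquad\|M_r\|_{\Cont(H,\Do(A^*))}\le C/r,\qquad \|L_r\|\le Cr.
\end{equation}
A \emph{dyadic} number is a number $2^{-k}$ with $k=0,1,2,\dots$

\section{On the well-posedness of the closed loop without a ramp}\label{WP}

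\subsection{The closed-loop operator}
Among the controls that steer $x$ to $0$ in time $T$, the one minimizing $\int_0^Te^{2\om t}\|u(t)\|^2\ud t$ is
\begin{equation}\label{hum}
t\longmapsto -e^{-2\om t}y_{\La_T^{-1}x}(t).
\end{equation}
Formally, \eqref{slemrod} is its value at $t=0$. This leads to the following definition.

\begin{deff}
An element $x\in H$ belongs to $\Do(A_T)$ if there is $u\in U$ such that
\begin{equation}\label{domain}
\lim_{h\to0^+}\frac1h\int_0^h\|y_{\La_T^{-1}x}(t)-u\|^2\ud t=0\qquad\text{and}\qquad \wA x-Bu\in H.
\end{equation}
This $u$ is unique, and we set $A_Tx:=\wA x-Bu$.
\end{deff}

If $B$ is bounded, $A_T$ is Slemrod's operator $A-BB^*\La_T^{-1}$ with domain $\Do(A)$.

Replacing $(A,\om)$ by $(A+\om,0)$ preserves (H1)--(H4), the Gramians and the conditions \eqref{domain}. It adds $\om$ to $A_T$ and to $\Ad$. \emph{In the lemmas and proofs of sections \ref{WP} and \ref{Size}, and in the definition of nonresonance, we suppose that this replacement has been made, so that $\om=0$.}

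We let $T$ range in a compact interval $[T_-,T_+]\subset(T_0,\infty)$ and set $h_1:=\min\{1,(T_--T_0)/2\}$. The constants $C$ depend only on the system, on this interval and on the profile. The constants $C_T$ may also depend on $T$.

For an interval $I$, we put $\La_I:=\Psi_I^*\Psi_I$. If $|I|\ge T_0$, we put $E_I(z):=(\La_I^{-1}z,z)$. Then
\begin{equation}\label{translate}
\La_{I+a}=e^{-aA}\La_IG(a),\qquad E_{I+a}(z)=E_I(e^{aA}z).
\end{equation}
All the intervals below lie in a fixed bounded set. Hence the operators $\Psi_I$, and the operators $\La_I^{-1}$ with $|I|\ge T_0$, are uniformly bounded.

\begin{lem}\label{nested}
Let the interval $I'$ be the union of two adjacent intervals $I$ and $J$, with $|I|\ge T_0$. For $z\in H$ and $v\in L^2(J;U)$, set
\begin{gather*}
\eta':=\La_{I'}^{-1}z,\qquad \eta:=\La_I^{-1}(z-\Psi_J^*v),\qquad d:=\Psi_J\eta'-v,\\
\Delta:=E_I(z-\Psi_J^*v)+\|v\|^2-E_{I'}(z).
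\end{gather*}
Then $\|d\|^2\le\Delta\le C\|d\|^2$ and $\|\eta-\eta'\|\le C\|d\|$.
\end{lem}

\begin{proof}
We have $z-\Psi_J^*v=\La_I\eta'+\Psi_J^*d$. Therefore $\eta-\eta'=\La_I^{-1}\Psi_J^*d$ and
\[
E_I(z-\Psi_J^*v)=E_{I'}(z)-\|\Psi_J\eta'\|^2+2\re(d,\Psi_J\eta')+E_I(\Psi_J^*d).
\]
Since $v=\Psi_J\eta'-d$, this reads $\Delta=\|d\|^2+E_I(\Psi_J^*d)$.
\end{proof}

In particular, taking $v=0$, we see that $E_I(z)$ decreases when $I$ increases.

The next lemma studies the defect in the first condition of \eqref{domain}. Its last estimate compares the defect at two different scales. The error term involves the operators
\[
X_a(T):=\La_{T-a}^{-1}\La_{[T-a,T]},\qquad 0\le a\le h_1.
\]

\begin{lem}\label{pairs}
Let $x\in H$ and $u\in U$ be such that $f:=\wA x-Bu\in H$ and $\|x\|+\|u\|+\|f\|\le1$. Set
\[
\xi:=\La_T^{-1}x,\qquad \alpha(h):=\|y_\xi-u\|_{L^2(0,h;U)}.
\]
For $0<h\le h_1$ and every integer $N\ge1$,
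\begin{gather}
E_T\Big(x+\int_0^he^{tA}f\ud t\Big)-E_T(x)+h\|u\|^2\le C\alpha(h)^2,\label{energy}\\
\|G(h)\xi-\xi\|\le C\big(\alpha(h)+\sqrt h\big),\label{modulus}\\
\alpha(h)\le C\sqrt N\Big(\alpha(h/N)+h+\max_{0\le j<N}\|\Psi_{[0,h]}X_{jh/N}(T)\xi\|\Big),\label{scales}
\end{gather}
where $C$ does not depend on $N$.
\end{lem}

\begin{proof}
We regard $u$ as a constant function. For $0\le a\le h$, set
\[
x_a:=x-\Psi_{[0,a]}^*u,\qquad \xi_a:=\La_{[a,T]}^{-1}x_a,\qquad \Phi(a):=E_{[a,T]}(x_a)+a\|u\|^2.
\]
The identity $x-e^{-aA}x=\int_0^ae^{-tA}(f+Bu)\ud t$ gives
\begin{equation}\label{xa}
e^{aA}x_a=x+\int_0^ae^{tA}f\ud t.
\end{equation}
For $a<b$, Lemma \ref{nested} with $I=[b,T]$, $J=[a,b]$, $z=x_a$ and $v=u$ gives
\begin{equation}\label{Phi}
\|y_{\xi_a}-u\|_{L^2(a,b;U)}^2\le\Phi(b)-\Phi(a)\le C\|y_{\xi_a}-u\|_{L^2(a,b;U)}^2 .
\end{equation}
It also gives $\|\xi_h-\xi\|\le C\alpha(h)$.

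Put $\Delta:=E_{[h,T]}(x_h)-E_{[h,T+h]}(x_h)\ge0$. By \eqref{translate} and \eqref{xa}, the left side of \eqref{energy} equals $\Phi(h)-\Phi(0)-\Delta$. Together with \eqref{Phi}, this proves \eqref{energy}.

That left side is also $O(h)$, so $\Delta\le C(\alpha(h)^2+h)$. Lemma \ref{nested} with $v=0$ shows that $\xi':=\La_{[h,T+h]}^{-1}x_h$ satisfies $\|\xi'-\xi_h\|^2\le C\Delta$. On the other hand, $G(h)\xi'=\La_T^{-1}e^{hA}x_h=\xi+O(h)$. This proves \eqref{modulus}.

Finally, let $r:=h/N$. We use the lower bound of \eqref{Phi} on $[0,h]$ and the upper bound on each interval $[jr,(j+1)r]$. We get
\[
\alpha(h)^2\le\Phi(h)-\Phi(0)\le C\sum_{j=0}^{N-1}\|y_{G(jr)\xi_{jr}}-u\|^2_{L^2(0,r;U)}.
\]
By \eqref{translate} and \eqref{xa},
\[
G(a)\xi_a=\La_{T-a}^{-1}e^{aA}x_a=\La_{T-a}^{-1}\La_T\xi+O(h)=\xi+X_a(T)\xi+O(h),
\]
and \eqref{scales} follows.
\end{proof}

Let $x\in\Do(A_T)$, with $u$ as in \eqref{domain}. Dividing \eqref{energy} by $h$ and letting $h\to0$, we obtain
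\begin{equation}\label{diss}
2\re(A_Tx,\La_T^{-1}x)\le-\|u\|^2.
\end{equation}
So $A_T$ is dissipative in the norm $E_T^{1/2}$ for every $T>T_0$. What is at stake is the surjectivity of $1-A_T$.

\subsection{Nonresonant horizons}
The two conditions below say that an input acting near time $T$ has a small effect on the optimal control near time $0$.

\begin{deff}
The horizon $T$ is \emph{nonresonant} if there is $\eps\in(0,1/8)$ with the following property. For each rational $\vartheta\in[0,1]$, all sufficiently small dyadic numbers $h$ satisfy
\begin{gather}
\big\|L_{h^{1-4\eps}}\La_T^{-1}\Psi_{[T,T+h]}^*\big\|\le h,\label{N1}\\
\sqrt r\,\big\|\Psi_{[0,h]}X_{\vartheta h}(T)M_r\big\|\le h^{1/2+2\eps}\quad\text{for all dyadic }r\in[h^{1+4\eps},1].\label{N2}
\end{gather}
Otherwise $T$ is \emph{resonant}.
\end{deff}

\begin{thm}\label{thmWP}
Assume {\rm(H1)--(H4)}. Let $\om\ge0$ and let $T>T_0$ be nonresonant. Then $A_T$ generates a strongly continuous group $S_T(t)$ on $H$, and
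\begin{equation}\label{decay}
E_T(S_T(t)x)\le e^{-2\om t}E_T(x),\qquad x\in H,\quad t\ge0.
\end{equation}
Moreover, for every profile, $(1-\Ad)^{-1}\to(1-A_T)^{-1}$ in operator norm as $\delta\to0$, and
\[
\Sd(t)x\longrightarrow S_T(t)x
\]
for all $x\in H$, locally uniformly in $t\in\R$.
\end{thm}

\begin{proof}
Let $\|g\|\le1$ and let $\delta$ be small. We set
\[
x:=(1-\Ad)^{-1}g,\qquad\eta:=\Ld^{-1}x,\qquad u:=B^*\eta,\qquad f:=\wA x-Bu=x-g.
\]
By \eqref{dissramp},
\begin{equation}\label{apriori}
\|x\|+\|f\|+\|u\|+(\Rd\eta,\eta)\le C.
\end{equation}
By homogeneity, Lemma \ref{pairs} applies to $(x,u)$, and we keep its notations $\xi$ and $\alpha$. The main point is the estimate
\begin{equation}\label{key}
\alpha(h)\le C_T\big(h^{1/2+\eps}+\sqrt\delta\big),\qquad 0<h\le1,
\end{equation}
with a constant independent of $\delta$ and $g$.

\smallskip
\emph{Step 1: scales close to $\delta$.}
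Let $J:=[T,T+\delta]$. Since $|\rho_\delta'|\le C/\delta$, \eqref{apriori} gives $\|\rho_\delta'\Psi_J\eta\|\le C\delta^{-1/2}$. By \eqref{similar}, $-\Ld A^*\eta=f+\Rd\eta$. Hence $\|A^*\eta\|\le C\delta^{-1/2}$. Since $\Ld=\La_T+\Psi_J^*\rho_\delta\Psi_J$, we can write
\begin{equation}\label{derivative}
-A^*\eta=\La_T^{-1}f+\La_T^{-1}\Psi_J^*v,\qquad\|v\|\le C\delta^{-1/2}.
\end{equation}

The oscillation of $y_\eta$ on $J$ is at most $C\sqrt\delta\,\|A^*\eta\|\le C$. The mean of $\|y_\eta\|^2$ for the probability density $-\rho_\delta'$ is bounded by \eqref{apriori}. So $\|y_\eta\|\le C$ on $J$, and
\begin{equation}\label{xieta}
\|\xi-\eta\|=\|\La_T^{-1}\Psi_J^*\rho_\delta\Psi_J\eta\|\le C\sqrt\delta.
\end{equation}

Put $\tau:=\delta^{1-4\eps}\le\sqrt\delta$. On $(0,\tau)$ we have $y_\eta-u=L_\tau(-A^*\eta)$. Condition \eqref{N1}, applied to the dyadic number in $[\delta,2\delta)$, gives $\|L_\tau\La_T^{-1}\Psi_J^*\|\le2\delta$. With \eqref{ML}, \eqref{derivative} and \eqref{xieta}, we obtain
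\begin{equation}\label{start}
\alpha(h)\le C\sqrt\delta,\qquad 0<h\le\tau.
\end{equation}

\smallskip
\emph{Step 2: larger scales.}
The number
\[
K:=1+\sup_{h\text{ dyadic}}\frac{\alpha(h)}{h^{1/2+\eps}+\sqrt\delta}
\]
is finite, because $\alpha(1)\le C$. Since $\alpha$ is nondecreasing, \eqref{modulus} yields
\begin{equation}\label{besov}
\|G(r)\xi-\xi\|\le CK(\sqrt r+\sqrt\delta),\qquad 0<r\le1.
\end{equation}
(For $r>h_1$ this is trivial.)

Let $N$ be a power of $2$. Let $h_0\le \min\{h_1,1/2\}$ be so small that \eqref{N2} holds for all dyadic $h\le h_0$ and all $\vartheta=j/N$. Consider a dyadic $h\in(\tau,h_0]$, and note that $\delta\le h^{1+4\eps}$. Let $r_0$ be the smallest dyadic number with $r_0\ge h^{1+4\eps}$. Since $M_r-M_{2r}=\frac12M_r(1-G(r))$,
\[
\xi=(\xi-M_{r_0}\xi)+M_1\xi+\frac12\sum_{\substack{r\text{ dyadic}\\ r_0\le r<1}}M_r(\xi-G(r)\xi).
\]
By \eqref{besov}, the first term has norm at most $CKh^{1/2+2\eps}$. Each of the $O(|\log h|)$ other terms has the form $M_r\zeta$ with $\|\zeta\|\le CK\sqrt r$. Therefore \eqref{N2} gives
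\[
\|\Psi_{[0,h]}X_{jh/N}(T)\xi\|\le CKh^{1/2+2\eps}|\log h|,\qquad 0\le j<N.
\]
We insert this in \eqref{scales} and bound $\alpha(h/N)$ by the definition of $K$:
\[
\alpha(h)\le C\big(N^{-\eps}+\sqrt N\,h^{\eps}|\log h|\big)Kh^{1/2+\eps}.
\]
We choose first $N$ and then $h_0$, independently of $\delta$ and $g$, so that the right side is at most $\frac12Kh^{1/2+\eps}$.

For $h\le\tau$ we have \eqref{start}, and for $h>h_0$ we have $\alpha(h)\le C$. Altogether $K\le C/h_0+K/2$, which proves \eqref{key}.

\smallskip
\emph{Step 3: passage to the limit.}
We now write $(x^\delta,u^\delta)$ for $(x,u)$. For $\delta'\le\delta$, the differences $z:=x^\delta-x^{\delta'}$ and $w:=u^\delta-u^{\delta'}$ satisfy $\wA z-Bw=z$. Formula \eqref{xa} for this pair shows that $\|e^{tA}z-z\|\le C\sqrt t$. Hence \eqref{energy} and \eqref{key} give
\[
2E_T(z)+\|w\|^2\le C_T\big(\sqrt h+h^{2\eps}+\delta/h\big),\qquad 0<h\le h_1.
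\]
For $h=\sqrt\delta$ the right side is at most $C_T\delta^\eps$. So $(x^\delta,u^\delta)$ converges in $H\times U$, uniformly for $\|g\|\le1$.

The limit $(x,u)$ satisfies $\wA x-Bu=x-g$. By \eqref{key}, it also satisfies
\[
\|y_{\La_T^{-1}x}-u\|_{L^2(0,h;U)}\le C_Th^{1/2+\eps}.
\]
Thus $x\in\Do(A_T)$ and $(1-A_T)x=g$. By \eqref{diss} and the Lumer--Phillips theorem \cite[Corollary II.3.20]{EN}, $A_T$ generates a contraction semigroup for the norm $E_T^{1/2}$. We have also proved that $(1-\Ad)^{-1}\to(1-A_T)^{-1}$ in norm.

\smallskip
\emph{Step 4: negative times.}
Let $x\in\Do(\Ad)$ and $u(t):=B^*\Ld^{-1}\Sd(t)x$. Then
\[
x=e^{-tA}\Sd(t)x+\Psi_{[0,t]}^*u,\qquad\int_0^\infty\|u(t)\|^2\ud t\le\|x\|_\delta^2,
\]
the inequality being a consequence of \eqref{dissramp}. For $0\le t\le h_1$, the operator $\Ld-\La_{[0,t]}\ge\La_{[t,T]}$ is uniformly coercive. Hence $\La_{[0,t]}\le c^2\Ld$ with $c<1$ independent of $t$ and $\delta$. It follows that $\|\Psi_{[0,t]}^*u\|_\delta\le c\|x\|_\delta$, so that
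\[
(1-c)\|x\|_\delta\le\|e^{-tA}\Sd(t)x\|_\delta .
\]
By iteration there is $\kappa\ge0$ such that
\begin{equation}\label{backward}
\|\Sd(-t)\|\le Ce^{\kappa t},\qquad t\ge0,\quad 0<\delta\le1.
\end{equation}

Let $\mu>0$ or $\mu<-\kappa$. The operators
\[
(\mu-\Ad)(1-\Ad)^{-1}=1+(\mu-1)(1-\Ad)^{-1}
\]
converge in norm, and their inverses $1-(\mu-1)(\mu-\Ad)^{-1}$ are uniformly bounded. Their limit is therefore invertible. So $\mu$ is in the resolvent set of $A_T$, and the resolvents converge in norm at $\mu$. The Trotter--Kato theorem \cite[Theorem III.4.9]{EN}, applied to $\Ad$ and to $-\Ad$, shows that $A_T$ generates a group and that the groups converge. Undoing the reduction to $\om=0$ gives \eqref{decay}.
\end{proof}

The same group is obtained without any ramp, by sampling. Let $\Pi_hx$ be the state of \eqref{openloop} at time $h$, starting from $x$, under the optimal control \eqref{hum}.

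\begin{prop}\label{sampled}
Assume {\rm(H1)--(H4)}. If $T>T_0$ and $A_T$ generates a strongly continuous semigroup $S_T(t)$, then $(\Pi_{t/n})^nx\to S_T(t)x$ as $n\to\infty$, for all $x\in H$ and $t>0$.
\end{prop}

\begin{proof}
Let $h:=t/n\le h_1$. For $z\in H$ and $v\in L^2(0,h;U)$, \eqref{translate} and Lemma \ref{nested} give
\begin{equation}\label{step}
E_T\big(e^{hA}(z-\Psi_{[0,h]}^*v)\big)\le E_T(z)+C\|y_{\La_T^{-1}z}-v\|^2_{L^2(0,h;U)}.
\end{equation}
In particular $\Pi_h$ is a contraction for $E_T^{1/2}$, and we may suppose that $x\in\Do(A_T)$.

Let $x(s):=S_T(s)x$, and let $u(s)$ be associated with $x(s)$ by \eqref{domain}. The function $u$ is continuous by \eqref{diss}. Applying \eqref{step} to $z_k:=x(kh)-\Pi_h^kx$, we find
\[
E_T(z_{k+1})\le E_T(z_k)+C\|y_{\La_T^{-1}x(kh)}-u(kh+\cdot)\|^2_{L^2(0,h;U)}.
\]
By the Banach--Steinhaus theorem, the limit in \eqref{domain} is uniform on the subsets of $\Do(A_T)$ that are compact for the graph norm. So the last term is $o(h)$, uniformly in $k<n$. Since $z_0=0$, we get $E_T(z_n)\to0$.
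\end{proof}

\section{On the size of the set of resonant horizons}\label{Size}

Recall that a compact operator belongs to the Schatten class $\mathfrak S_p$ if its singular values form an $\ell^p$ sequence. We write $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm.

\begin{thm}\label{thmSize}
Assume {\rm(H1)--(H4)} and fix $\om\ge0$. Let $\mathcal E\subset(T_0,\infty)$ be the set of resonant horizons.
\begin{itemize}
\item[(a)] If the resolvent of $A$ belongs to $\mathfrak S_p$ for some $p\in[1,2)$, then $\mathcal E$ has Hausdorff dimension at most $p-1$. In particular, it has measure zero.
\item[(b)] If $U$ is finite-dimensional, then $\mathcal E$ has Hausdorff dimension zero.
\item[(c)] If $\|B^*\xi\|\le C\|\xi\|^{1-\theta}\|\xi\|_{\Do(A^*)}^{\theta}$ on $\Do(A^*)$ for some $\theta\in[0,1/2)$, then $\mathcal E$ is empty.
\end{itemize}
\end{thm}

\begin{proof}
The assumptions are not affected by the reduction to $\om=0$, and it suffices to consider $\mathcal E\cap[T_-,T_+]$.

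\smallskip
(a) The embedding of $\Do(A^*)$ into $H$ is in $\mathfrak S_p$. By \eqref{ML},
\[
\|M_r\|_{\HS}^2\le\|M_r\|^{2-p}\|M_r\|_{\mathfrak S_p}^p\le Cr^{-p}.
\]
Since $G(t)$ is invertible and commutes with $M_r$,
\[
\|B^*M_r\|_{\HS}^2\le C\int_0^1\|B^*M_rG(t)\|_{\HS}^2\ud t=C\|\Psi_{[0,1]}M_r\|_{\HS}^2\le Cr^{-p}.
\]
Integrating in time, we deduce that
\begin{equation}\label{HS}
\|\Psi_IM_r\|_{\HS}^2\le C|I|r^{-p},\qquad\|L_r\|_{\HS}^2\le Cr^{3-p}.
\end{equation}

Let $0\le a\le h\le h_1$, and let $T_1<\dots<T_m$ be points of $[T_-,T_+]$ at mutual distance at least $h$. For $z\in H$, Lemma \ref{nested} with $v=0$ gives
\begin{align*}
\|\Psi_{[T_i,T_i+h]}\La_{T_i}^{-1}z\|^2&\le C\big(E_{[0,T_i]}(z)-E_{[0,T_i+h]}(z)\big),\\
\|\Psi_{[-T_i,h-T_i]}\La_{[-T_i,-a]}^{-1}z\|^2&\le E_{[h-T_i,-a]}(z)-E_{[-T_i,-a]}(z).
\end{align*}
By the monotonicity of $E_I(z)$, the sum over $i$ of each right side is at most $C\|z\|^2$.

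In the first inequality we take $z=L_{h^{1-4\eps}}^*e$ and sum over an orthonormal basis of vectors $e$. By \eqref{HS}, we get
\begin{equation}\label{count1}
\sum_{i=1}^m\big\|L_{h^{1-4\eps}}\La_{T_i}^{-1}\Psi^*_{[T_i,T_i+h]}\big\|^2\le Ch^{3-p-8\eps}.
\end{equation}
In the second inequality we do the same with $z=\La_{[-a,0]}M_re$. By \eqref{translate},
\[
X_a(T)M_r=G(-T)\La_{[-T,-a]}^{-1}\La_{[-a,0]}M_rG(T),
\]
and therefore
\begin{equation}\label{count2}
\sum_{i=1}^mr\big\|\Psi_{[0,h]}X_a(T_i)M_r\big\|^2\le Cr\|\La_{[-a,0]}M_r\|_{\HS}^2\le Chr^{1-p}.
\end{equation}

Fix $\eps\in(0,1/8)$ and a rational $\vartheta\in[0,1]$. If \eqref{N1} fails at all the $T_i$, then \eqref{count1} gives $m\le Ch^{1-p-8\eps}$. If \eqref{N2} fails at all the $T_i$ for the same $r\ge h^{1+4\eps}$, then \eqref{count2} gives the same bound. There are $O(|\log h|)$ values of $r$. Taking maximal $h$-separated subsets, we see that the set of horizons at which \eqref{N1} or \eqref{N2} fails for a given dyadic $h\le\min\{h_1,1/2\}$ is covered by
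\[
C|\log h|\,h^{1-p-8\eps}
\]
intervals of length $2h$.

The series $\sum_{h\text{ dyadic}}|\log h|\,h^{s+1-p-8\eps}$ converges for $s>p-1+8\eps$. Hence the horizons that lie in infinitely many of these sets form a set of dimension at most $p-1+8\eps$. A resonant horizon lies in such a set for some rational $\vartheta$. Since there are countably many $\vartheta$ and $\eps$ is arbitrary, (a) follows.

\smallskip
(b) The map $\Psi_{[0,T_0]}$ is bounded from $\Do(A^*)$ to $H^1(0,T_0;U)$. When $U$ is finite-dimensional, the embedding of this space into $L^2(0,T_0;U)$ is in $\mathfrak S_p$ for all $p>1$. By (H4), $\Psi_{[0,T_0]}$ has a bounded left inverse from $L^2(0,T_0;U)$ to $H$. So the embedding of $\Do(A^*)$ into $H$ is in $\mathfrak S_p$ for all $p>1$, and we apply (a).

\smallskip
(c) Now \eqref{ML} gives $\|B^*M_r\|\le Cr^{-\theta}$. Thus $\|L_r\|\le Cr^{3/2-\theta}$, which implies \eqref{N1} for small $\eps$ and $h$.

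Let $I=[T-a,T]$ with $0<a\le h$. For a constant function $u$,
\[
\|\Psi_I^*u\|=a\|e^{-(T-a)A}(B^*M_a)^*u\|\le Ch^{1-\theta}\|u\|.
\]
If $\|\zeta\|\le1$, the function $y:=y_{M_r\zeta}$ is bounded by $Cr^{-\theta}$ on $I$. By \eqref{ML}, it also satisfies $\|y-y(T)\|_{L^2(I;U)}\le Ch/r$. Consequently
\[
\sqrt r\,\|\La_IM_r\|\le C\min\big\{h^{1/2}r^{1/2-\theta},\ h^{1-\theta}+hr^{-1/2}\big\}\le Ch^{3/4-\theta/2}.
\]
Here we used the first bound for $r\le\sqrt h$ and the second for $r\ge\sqrt h$. Since $3/4-\theta/2>1/2$, \eqref{N2} holds for small $\eps$ and $h$.
\end{proof}

\begin{rk}
Part (b) covers every exactly controllable string, beam or network with finitely many admissible boundary or pointwise controls. Part (c) covers the Schr\"odinger equation with a Dirichlet boundary control on a smooth bounded domain of any dimension, whenever (H4) holds. There $\theta=1/4$, because $\|\partial_\nu\xi\|_{L^2(\partial\Omega)}\le C\|\xi\|_{H^1}^{3/4}\|\xi\|_{H^3}^{1/4}$.
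\end{rk}

\begin{ex}
Consider the wave equation in the unit ball $\Omega$ of $\R^d$, $d\ge2$, with a Dirichlet control on the whole boundary. Here $H=L^2(\Omega)\times H^{-1}(\Omega)$ and $U=L^2(\partial\Omega)$, and (H1)--(H4) hold for every $T_0>2$ (see \cite{Lions}).

The spherical harmonics split this system into a countable orthogonal sum of systems with one input. By Theorem \ref{thmSize}(b), all $T>2$ outside a set of Hausdorff dimension zero are nonresonant for all these systems at once. Fix such a $T$.

The proof of \eqref{backward} did not use nonresonance. So the groups $\Sd(t)$ of the full system are bounded uniformly for $\delta\le1$ and bounded $t$. By Theorem \ref{thmWP}, they converge strongly to the orthogonal sum $S_T(t)$ of the limit groups, and this sum satisfies \eqref{decay}. The finite sums of elements of the domains of the components form a core for its generator. The dissipative operator $A_T$ extends the restriction of the generator to this core. Hence \emph{the closure of $A_T$ generates $S_T(t)$.}
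\end{ex}

\section{On the failure of the feedback at some horizons}\label{Failure}

Let $(e_k)_{k\ge0}$ be the canonical basis of $H=\ell^2$ and let $U=\C$. We consider the conservative system
\begin{equation}\label{half}
x_k'(t)=ikx_k(t)+u(t),\qquad k=0,1,2,\dots
\end{equation}
Up to the normalization of the modes, this is the half-wave equation on $(0,\pi)$ associated with the Neumann Laplacian, controlled at one end. We have
\[
B^*\xi=\sum_{k\ge0}\xi_k,\qquad y_\xi(t)=\sum_{k\ge0}\xi_ke^{ikt}.
\]
By Parseval's identity, (H1)--(H4) hold with $T_0=2\pi$. In this section we do not make the reduction to $\om=0$.

\begin{thm}\label{thmFail}
Consider the system \eqref{half}, with $\om>0$ and $T=2\pi n$, where $n\ge2$ is an integer.
\begin{itemize}
\item[(a)] The operator $A_T$ is closed and does not generate a strongly continuous semigroup.
\item[(b)] Let $\rho(\sigma)=1-\sigma$, and let $n$ be large enough, depending on $\om$. Then $(1-\Ad)^{-1}e_0$ has no weak limit as $\delta\to0$. Consequently, $\Sd(t)e_0$ has no weak limit for some $t>0$.
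\end{itemize}
\end{thm}

\begin{proof}
Set $q:=e^{-2\om T}$, $\zeta:=\La_T^{-1}e_0$ and $\gamma:=(\zeta,e_0)>0$. We first compute $\zeta$ by the classical Wiener--Hopf factorization of a symbol with one jump (see e.g., \cite{BS}).

The function $(1-z)^{-2i\om}$ is bounded and holomorphic in the unit disc. For $0<t<2\pi$,
\begin{gather*}
(1-e^{it})^{-2i\om}=\big(2\sin(t/2)\big)^{-2i\om}e^{\om(t-\pi)},\\
e^{-2\om t}(1-e^{it})^{-2i\om}=e^{-2\pi\om}(1-e^{-it})^{-2i\om}.
\end{gather*}
The Fourier coefficients of positive index of the last function vanish, and its mean does not. Since $\La_T$ is a positive multiple of $\La_{2\pi}$, it follows that
\begin{equation}\label{zeta}
y_\zeta(t)=\gamma(1-e^{it})^{-2i\om}=\gamma e^{-\pi\om}t^{-2i\om}+O(t)\qquad(t\to0^+).
\end{equation}
This function is bounded. It has no mean square limit at $0^+$, because
\[
\frac1h\int_0^h|t^{-2i\om}-c|^2\ud t\ge1-\frac1{1+4\om^2}\qquad\text{for all }c\in\C.
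\]
In particular $\zeta\notin\Do(A^*)$.

\smallskip
(a) Let $Y$ be the space of all $x\in H$ such that $\wA x-Bu\in H$ for some $u\in\C$. This $u$ is unique because $B1\notin H$. The map $x\mapsto x-\wA x+Bu$ from $Y$ to $H$ has a one-dimensional kernel, spanned by $(1-\wA)^{-1}B1$.

Since $y_\xi(T)=y_\xi(0)$, an integration by parts gives
\[
\wA\La_T\xi-(1-q)BB^*\xi=-\La_T(A^*+2\om)\xi,\qquad\xi\in\Do(A^*).
\]
So $\La_T\Do(A^*)\subset Y$, and the above map is a bijection from $\La_T\Do(A^*)$ onto $H$. Hence $\La_T\Do(A^*)$ has codimension one in $Y$, and $Y=\La_T\Do(A^*)\oplus\C e_0$.

Let $x=\La_T\xi+ce_0$ with $\xi\in\Do(A^*)$. The second condition of \eqref{domain} means that $u=(1-q)B^*\xi$. The first one means that $c=0$ and $u=B^*\xi$. Therefore
\[
\Do(A_T)=\La_T\{\xi\in\Do(A^*):B^*\xi=0\},\qquad A_T\La_T\xi=-\La_T(A^*+2\om)\xi.
\]
This operator is closed, and the range of $\lambda-A_T$ has codimension one for every $\lambda>0$. This proves (a).

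\smallskip
(b) The operators $\La_T$, $\Ld$ and their inverses are bounded uniformly in $n$ and $\delta\le1$. So $\gamma$ stays between two positive constants, and the constants $C$ below depend only on $\om$. Set
\[
x^\delta:=(1-\Ad)^{-1}e_0,\qquad\eta:=\Ld^{-1}x^\delta,\qquad u^\delta:=B^*\eta,\qquad\zeta^\delta:=\Ld^{-1}e_0.
\]
By the definition of $\Ad$ and by \eqref{similar},
\begin{equation}\label{two}
(1-\wA)x^\delta+Bu^\delta=e_0,\qquad(1+2\om+A^*)\eta=\Ld^{-1}(e_0-\Rd\eta).
\end{equation}
The components of these equations along $e_0$ read
\begin{equation}\label{zero}
u^\delta=1-(x^\delta,e_0),\qquad(\Rd\eta,\zeta^\delta)=(e_0,\zeta^\delta)-(1+2\om)(x^\delta,\zeta^\delta).
\end{equation}
In particular $u^\delta$ is bounded.

We now compute $(\Rd\eta,\zeta^\delta)$ in a second way. By periodicity,
\[
(\Rd\eta,\xi)=\frac q\delta\int_0^\delta e^{-2\om t}y_\eta(t)\overline{y_\xi(t)}\ud t,\qquad\xi\in H.
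\]
Hence $\|\Rd\eta\|\le Cq\delta^{-1/2}\sup_{[0,\delta]}|y_\eta|$, and \eqref{two} yields
\[
\sup_{[0,\delta]}|y_\eta-u^\delta|\le C\sqrt\delta\,\|A^*\eta\|\le C\sqrt\delta+Cq\sup_{[0,\delta]}|y_\eta|.
\]
For large $n$, the number $q$ is small, so the left side is at most $C(\sqrt\delta+q|u^\delta|)$. Moreover, since $y_\zeta$ is bounded,
\[
\|\zeta-\zeta^\delta\|=\|\Ld^{-1}(\Ld-\La_T)\zeta\|\le Cq\sqrt\delta.
\]
Using \eqref{zeta}, we obtain, as $\delta\to0$,
\begin{equation}\label{spiral}
(\Rd\eta,\zeta^\delta)=qu^\delta\Big(\frac{\gamma e^{-\pi\om}}{1+2i\om}\,\delta^{2i\om}+b_\delta\Big)+o(1),\qquad|b_\delta|\le Cq.
\end{equation}
Take $n$ so large that $Cq<\gamma e^{-\pi\om}/|1+2i\om|$. Since $\delta^{2i\om}$ takes both values $\pm1$ for arbitrarily small $\delta$, the bracket in \eqref{spiral} has no limit.

Suppose that $x^\delta$ converges weakly to some $x$. By \eqref{zero}, $u^\delta$ tends to a number $u$, and $(\Rd\eta,\zeta^\delta)$ tends to $\ell:=\gamma-(1+2\om)(x,\zeta)$. By \eqref{spiral}, this forces $u=0$ and then $\ell=0$. But if $u=0$, the first equation of \eqref{two} gives $x=e_0$, so that $\ell=-2\om\gamma\ne0$. This is a contradiction.

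The last assertion follows by dominated convergence from $x^\delta=\int_0^\infty e^{-t}\Sd(t)e_0\ud t$.
\end{proof}

\begin{rks}${}$
\begin{itemize}
\item
By Theorem \ref{thmSize}(b), the horizons of Theorem \ref{thmFail} are limits of horizons at which the same system is stabilized by \eqref{slemrod}. With finitely many inputs, an arbitrarily small change of $T$ can always replace the ramp.
\item
Theorem \ref{thmSize} does not cover the wave equation with a Dirichlet boundary control on a general domain of dimension $d\ge2$. Its resolvent is in $\mathfrak S_p$ only for $p>d$. We do not know whether the ramp can be removed for almost every $T$ in that case, nor whether the bound $p-1$ is optimal for $1<p<2$.
\end{itemize}
\end{rks}

\end{document}
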